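# Dimension-free spectral formulas for the ε-entropy and small ball probabilities of zonal kernel classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a zonal Mercer kernel on $\mathbb S^{n-1}$, $n\ge3$. We express two quantities through the eigenvalues of $K$, up to absolute constants, in every dimension and at every scale. The first is the $\varepsilon$-entropy of the unit ball of the reproducing kernel Hilbert space in the supremum norm. It is determined whenever the eigenvalues decrease along even and along odd degrees, and hence for all dot-product kernels with nonnegative Taylor coefficients. The second is the probability that the Gaussian field with covariance $K$ is uniformly small. It is determined for every zonal kernel.

The entropy is given by a maximum of Sudakov type. The small ball probability is given by the corresponding sum of Dudley type, which extends the Dudley–Fernique theorem for these fields to the whole lower tail. The lower bounds rest on an inequality valid for all Mercer kernels. As an application, we find the entropy of the Laplace and ReLU neural tangent kernel classes jointly in the dimension and the accuracy.

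## 1 Introduction and main results

A kernel method searches a ball of a reproducing kernel Hilbert space (RKHS), and its Bayesian counterpart takes the Gaussian field with the same kernel as a prior. The first is analysed through the $\varepsilon$-entropy of the ball, the second through the small ball probabilities of the field. Wide neural networks lead to zonal kernels on spheres of high dimension. There the relevant accuracy is often polynomial in the dimension, so asymptotics as $\varepsilon\to0$ say little. This paper computes both quantities with constants that depend on neither the kernel, the dimension nor the accuracy.

### 1.1 ε-entropy of a ball in $\mathcal H_K$

Let $\Omega$ be a compact set with a probability measure $\nu$ of full support. Let $K(x,y)=\sum_i\sigma_i^2\phi_i(x)\phi_i(y)$ be a continuous Mercer kernel, with $\phi_i$ orthonormal in $L_2(\nu)$. Denote by $B_K$ the unit ball of its RKHS $\mathcal H_K$, and by $\mathcal H(\varepsilon)$ the logarithm of the least number of balls of radius $\varepsilon$ in $C(\Omega)$ that cover $B_K$.

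Let $X=\sum_i\sigma_ig_i\phi_i$, with independent standard Gaussian $g_i$, and put $\varphi_K(\varepsilon)=-\log\mathbb P(\|X\|_\infty\le\varepsilon)$. This is the increasing limit of the same quantity for the partial sums. We work with the inverse functions
$$
\varepsilon_K(m)=\inf\{\varepsilon:\mathcal H(\varepsilon)\le m\},\qquad r_K(m)=\inf\{\varepsilon:\varphi_K(\varepsilon)\le m\},\qquad m\ge1 .
$$

Takhanov [17] bounds $\mathcal H(\varepsilon)$ from below through $\mathcal E(\varepsilon)=\sum_i\log_+(\sigma_i/\varepsilon)$. He bounds it from above by splitting $B_K$ into a finite-dimensional part and a tail controlled by Dudley's integral. The two bounds do not match in general. The two-sided results for zonal kernels in [7, 10, 17] assume a particular decay of the eigenvalues and let $\varepsilon\to0$ in a fixed dimension. Upper bounds for the Gaussian kernel that track the dimension are given in [16].

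Kuelbs and Li [9] and Li and Linde [11] related $\varphi_K$ to $\mathcal H$. Mourtada [13] characterized $\varphi_K$ through the metric structure of the convex hull of the functions $\pm K(x,\cdot)$. These results do not evaluate either quantity, since by duality [2] the entropy of that convex hull is equivalent to $\mathcal H$. Sharp lower bounds exceeding the spectral one are scarce. For the Brownian sheet in three or more parameters, such a bound was found only recently by Bilyk, Neumayer and Ullrich [3].

**Notations.** The letters $c,C$ denote positive absolute constants. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. Subscripts indicate further dependence. We write $K\preceq K'$ if $K'-K$ is positive semidefinite, in which case $B_K\subseteq B_{K'}$.

### 1.2 Main results

Let $n\ge3$ and $d=n-1$, and let $\mu$ be the uniform probability measure on $\mathbb S^{n-1}$. Let $N_l$ be the dimension of the space of spherical harmonics of degree $l$, and $M_l=N_0+\dots+N_l$. Let $P_l$ be the Gegenbauer polynomial of degree $l$ with $P_l(1)=1$. Indexing singular values by degree, a zonal kernel has the form
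$$
K(x,y)=\sum_{l\ge0}\sigma_l^2N_lP_l(x\cdot y),\qquad \sum_l N_l\sigma_l^2<\infty .
$$

For $m\ge1$ put $h_{-1}=0$, $h_0=1$, and
$$
h_l=\omega_l+\log_+\frac{M_l}{m},\qquad \omega_l=n\log\big(1+\min\{l,n\}\big)\qquad(l\ge1).
$$
Let $\mathcal A_m$ be the set of sequences $0\le\tau_l\le\sigma_l$ whose *cost* $\sum_{l:\sigma_l>0}N_l\log(\sigma_l/\tau_l)$ is at most $m$. For instance, $\tau_l=\min\{\sigma_l,\delta\}$ has cost $\mathcal E(\delta)$. With $T_\tau(l)=(\sum_{j\ge l}N_j\tau_j^2)^{1/2}$, the two key functions are
$$
S(m)=\inf_{\tau\in\mathcal A_m}\ \sup_{l\ge0}\sqrt{\min\{h_l,m\}}\;T_\tau(l),\qquad
D(m)=\inf_{\tau\in\mathcal A_m}\ \sum_{l\ge0}\big(\sqrt{h_l}-\sqrt{h_{l-1}}\big)T_\tau(l).
$$
Some typical orders for fixed $n$ follow (see Appendix B).

| $N_l\sigma_l^2$ | $S(m)$ | $D(m)$ |
|---|---|---|
| $l^{-1-2\alpha}$ | $m^{-\alpha/(n-1)}$ | $m^{-\alpha/(n-1)}$ |
| $l^{-2\alpha}$ if $l=2^j$, otherwise $0$ | $m^{-\alpha/(n-2)}\sqrt{\log m}$ | $m^{-\alpha/(n-2)}\sqrt{\log m}$ |
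| $1/(l\log^2l)$ | $1$ | $\infty$ |

**Theorem 1.** *For every $n\ge3$, every zonal kernel and every $m\ge1$:*

1. $S(Cm)\lesssim\sqrt m\,\varepsilon_K(m)$.
2. *If $\sigma_{l+2}\le\sigma_l$ for all $l$, then* $\sqrt m\,\varepsilon_K(Cm)\lesssim S(m)$.
3. *In all cases,* $\sqrt m\,\varepsilon_K(4m)\lesssim\min\{D(m),\,S(m)\log(em)\}$.

For the kernel $(x\cdot y)^p$, Rodrigues' formula gives $\sigma_{l+2}^2=\frac{p-l}{p+l+n}\sigma_l^2$. So parts 1 and 2 determine the entropy of every kernel $\sum_pc_p(x\cdot y)^p$ with $c_p\ge0$. This includes the Gaussian, Laplace, polynomial and neural tangent kernels.

**Theorem 2.** *For every $n\ge3$, every zonal kernel and every $m\ge1$,*
$$
D(5m)\lesssim r_K(m),\qquad r_K(3m)\lesssim D(m).
$$

For bounded $m$, this is the Dudley–Fernique theorem [6] on the sphere. It also determines the entropy for non-monotone spectra when $D$ decays regularly.

**Corollary 1.** *If $D$ is finite, $D(Am)\le D(m)/2$ and $D(m)\le A\,D(2m)$ for all $m\ge1$, then $\varepsilon_K(m)\asymp_AD(m)/\sqrt m$ for $m\ge4$.*

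**Corollary 2.** *Let $K(x,y)=F(x\cdot y)$, where $F$ is a power series with nonnegative coefficients and $F(1)=1$. Suppose that $A^{-1}\theta^{2\alpha}\le1-F(\cos\theta)\le A\theta^{2\alpha}$ on $[0,1]$, with $0<\alpha<1$. Let $L=\min\{l\ge1:M_l\ge m\}$. Then for all $n\ge3$ and $m\ge1$,*
$$
\varepsilon_K(m)^2\asymp_{A,\alpha}\min\Big\{1,\frac{n\log(1+\min\{L,n\})}{m}\Big\}\Big(\frac{n}{L(L+n)}\Big)^{\alpha}.
$$

**Remark 1.** The right side is of order $n/m$ for $n\le m\le n^p$ with $p$ fixed. It is of order $n^{1-\alpha}(\log n)\,m^{-1-2\alpha/(n-1)}$ for $m\ge4^n$. The Laplace kernel $e^{-|x-y|}$ and the ReLU tangent kernel $F(t)=t(1-\pi^{-1}\arccos t)$ have $\alpha=1/2$.

**Remark 2.** For a spectrum that is neither monotone nor regular, we determine the entropy only up to the factor $\log(em)$. The condition $n\ge3$ is necessary: on the circle, a kernel with a single frequency $l$ has entropy independent of $l$. No attempt is made to obtain reasonable constants.

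**Lower bounds for general kernels.** For an even $\kappa\ge2$, let $\Psi(u)=\sum_{k\ge\kappa,\ k\text{ even}}u^k/k!$.

**Theorem 3.** *Let $K$ be any Mercer kernel with $\varphi_K(\varepsilon)\le m$. There are numbers $0<\tau_i\le\sigma_i$ with $\sum_i\log(\sigma_i/\tau_i)\le2m$ and $\sum_i\tau_i^2\le2\varepsilon^2$ such that, for every finite sum $Q(x,y)=\sum_iq_i\phi_i(x)\phi_i(y)$ with $q_i\ge0$,*
$$
\sum_i\tau_i\sqrt{q_i}\ \lesssim_\kappa\ \varepsilon\Big(1+m\iint\Psi(Q)\,d\nu\,d\nu\Big)^{1/2}.
$$

This improves the volumetric bound of [17] by a factor $\sqrt b$, as follows.

**Corollary 3.** *Let $I$ be a set of $N$ indices, and suppose that $Q(x,y)=\frac bN\sum_{i\in I}\phi_i(x)\phi_i(y)$ satisfies $\iint\Psi(Q)\le1/N$. Then $\mathcal H(\varepsilon)\ge\sum_{i\in I}\log(c_\kappa\sqrt b\,\sigma_i/\varepsilon)$.*

**Overview of the proofs.** Section 2 gives the upper bounds of Dudley type by the standard method based on Šidák's inequality (see [18]). Section 3 proves estimates for Gegenbauer polynomials that are uniform in degree and dimension.

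Section 4 replaces the sum by a maximum. For high degrees we adapt the stopping-time argument of Lifshits [12] for critical operators on trees. For degrees below $n^{1/4}$ the kernels are not localized enough for this. There we use pivoted Cholesky elimination on tensor powers.

Section 5 proves Theorem 3 and the lower bound in Theorem 2. We first shrink the field, using a penalized form of Bobkov's extremal position [4], and then test it against exponentials of an auxiliary Gaussian field. Exponential averages, with $\cosh-1$ in place of $\Psi$, are the main device of [3]. Here the shrinking step lets us separate the linear term and cancel the next ones, which is what makes arbitrary spectra tractable. Section 6 adds a packing argument with random sparse sums, in the spirit of superposition codes [8].

## 2 Upper bounds based on norming sets

Besides the inequalities of Dudley and Sudakov [14], we use the following facts. Here $g$ is a standard Gaussian vector, $B$ is the Euclidean unit ball, and $N(\cdot,\cdot)$ is the covering number.

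* *Anderson* [1]. The probability that a centered Gaussian vector lies in a symmetric convex set does not increase when a fixed or independent vector is added to it.
* *Šidák* [15]. The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.
* *Kuelbs–Li* [9]. If $\mathbb P(\|g\|\le r)\ge e^{-a}$ for a seminorm, then $B$ is covered by $e^{a+m}$ balls of radius $2r/\sqrt{2m}$ in that seminorm.
* *Duality* [2]. For a symmetric convex body $\mathcal C$, we have $\log N(B,C\mathcal C^\circ)\le C\log N(\mathcal C,B)$ and $\log N(\mathcal C,CB)\le C\log N(B,\mathcal C^\circ)$.

Recall that $M_l=\binom{l+d}d+\binom{l+d-1}d$. The first term counts the harmonics of degree at most $l$ that have the parity of $l$. For $l\le l'$,
$$
\prod_{i=1}^d\frac{l'+i}{l+i}\le\frac{M_{l'}}{M_l}\le\Big(\frac{l'}l\Big)^d,\qquad M_{l+1}\le(n+1)M_l,\qquad N_l\ge dl+1. \tag{1}
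$$
Hence $h_l$ is nondecreasing, and for $1\le l\le l'$,
$$
n\log2\le h_l\le4N_l,\qquad h_{l'}\le h_l+2n\log(l'/l). \tag{2}
$$

Multiplying the radius of a cap by $a\ge1$ multiplies its measure by at most $a^d$. Let $\mathcal N_l$ be a maximal $1/l$-separated set in the geodesic distance, and let $\mathcal N_0$ be a single point. For $l\ge1$,
$$
|\mathcal N_l|\le(7l)^d\le M_l\,(7\min\{l,d\})^d\le me^{3h_l}. \tag{3}
$$
Every polynomial $f$ of degree at most $l$ satisfies $\|f\|_\infty\le2\max_{\mathcal N_l}|f|$. To see this, apply Bernstein's inequality $|f''|\le l^2\|f\|_\infty$ on a great circle through a maximum point of $|f|$.

**Lemma 1.** *Let $X_s$, $s\ge0$, be finitely many jointly Gaussian centered polynomials of degrees at most $l_s$, with $\mathbb EX_s(x)^2\le V_s^2$. Suppose that $|\mathcal N_{l_s}|\le me^{\eta_s}$, where $\eta_s\ge2^s$. Then $\|X_s\|_\infty\le4\sqrt{\eta_s}\,V_s$ for all $s$ on an intersection of symmetric slabs whose probabilities have product at least $e^{-m}$.*

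*Proof.* Take the slabs $|X_s(x)|\le2\sqrt{\eta_s}V_s$ for $x\in\mathcal N_{l_s}$. Each has probability at least $1-e^{-2\eta_s}\ge\exp(-1.1e^{-2\eta_s})$, and $1.1\sum_se^{-\eta_s}<1$. ∎

Put $I_s=\{l:2^s\le h_l<2^{s+1}\}$ and $V_s(\tau)^2=\sum_{l\in I_s}N_l\tau_l^2$. Then
$$
\sum_l\big(\sqrt{h_l}-\sqrt{h_{l-1}}\big)T_\tau(l)=\int_0^\infty\Big(\sum_{l:\,h_l\ge u}N_l\tau_l^2\Big)^{1/2}\frac{du}{2\sqrt u}\asymp\sum_s2^{s/2}V_s(\tau). \tag{4}
$$
The integral shows that this quantity does not increase with $m$.

**Proposition 1.** *If $\tau\in\mathcal A_{2m}$, then $r_K(3m)\lesssim\sum_s2^{s/2}V_s(\tau)$ and*
$$
\sqrt m\,\varepsilon_K(4m)\lesssim\sum_{2^s\le m}2^{s/2}V_s(\tau)+\sqrt m\Big(\sum_{2^s>m}V_s(\tau)^2\Big)^{1/2}.
$$

*Proof.* The density of $N(0,\sigma^2)$ is at least $\tau/\sigma$ times that of $N(0,\tau^2)$. So any event has probability under $\sigma$ at least $e^{-2m}$ times its probability under $\tau$. Lemma 1 for the blocks $I_s$, with $\eta_s=6\cdot2^s$, now gives the first bound.

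For the second, apply the first bound and the Kuelbs–Li inequality to the blocks with $2^s\le m$. In the other blocks $N_l>m/4$ by (2), so $\sigma_l\le e^8\tau_l$. By Cauchy–Schwarz, they contribute at most $e^8(\sum_{2^s>m}V_s(\tau)^2)^{1/2}$ to the supremum norm of any $f\in B_K$. ∎

This proves part 3 of Theorem 1 and the upper bound in Theorem 2.

## 3 Bounding the decay rate of Gegenbauer polynomials

Put $\lambda=(d-1)/2\ge d/4$.

**Lemma 2.** *For all $l$ and $\theta$,*
$$
|P_l(\cos\theta)|\le\min\Big\{\Big(1+\frac{l\sin^2\theta}d\Big)^{-d/4},\ \Big(1+\frac{l^2\sin^2\theta}{9d^2}\Big)^{-d/8}\Big\}.
$$

*Proof.* We may assume $0\le\theta\le\pi/2$. Laplace's formula reads
$$
P_l(\cos\theta)=\mathbb E(\cos\theta+iv\sin\theta)^l, \tag{5}
$$
where $v$ has density proportional to $(1-v^2)^{\lambda-1}$ on $[-1,1]$.

Fix $0\le\psi\le\pi/8$ and let $\Delta=\cos\psi+iv\sin\psi$. Move the contour to the arc $u=(v\cos\psi+i\sin\psi)/\Delta$, $-1\le v\le1$. On this arc
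$$
1-u^2=\frac{1-v^2}{\Delta^2},\qquad du=\frac{dv}{\Delta^2},\qquad\cos\theta+iu\sin\theta=\frac{\cos(\theta+\psi)+iv\sin(\theta+\psi)}\Delta .
$$
With $\xi=1-v^2$, this gives
$$
|P_l(\cos\theta)|\le\mathbb E\frac{(1-\xi\sin^2(\theta+\psi))^{l/2}}{(1-\xi\sin^2\psi)^{l/2+\lambda}}\le(\cos\psi)^{-2\lambda}\,\mathbb E\,e^{-\frac l2\xi\sin\theta\sin(\theta+2\psi)} .
$$
The variable $\xi$ has the law $\mathrm{Beta}(\lambda,\frac12)$. Its product with an independent $\mathrm{Gamma}(d/2)$ variable is $\mathrm{Gamma}(\lambda)$, so Jensen's inequality gives $\mathbb Ee^{-a\xi}\le(1+2a/d)^{-\lambda}$. With $x=l\sin\theta/d$, we obtain
$$
|P_l(\cos\theta)|\le\big[\cos^2\psi\,(1+x\sin(\theta+2\psi))\big]^{-\lambda}.
$$
The choice $\psi=0$ gives the first bound. For the second, take $\tan\psi=\delta=\min\{x,1\}/3$. Since $\sin(\theta+2\psi)\ge\sin2\psi$, the bracket is at least
$$
\frac{1+\delta^2+2x\delta}{(1+\delta^2)^2}\ge1+x\delta\ge(1+x^2/9)^{1/2}.\qquad∎
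$$

Let $\|P_l\|_k$ be the $L_k(\mu)$ norm of $x\mapsto P_l(x_1)$. The variable $x_1^2+x_2^2$ has the law $\mathrm{Beta}(1,\lambda)$. So for even $k$, (5) and Jensen's inequality give
$$
\|P_l\|_k^k\le\int(x_1^2+x_2^2)^{kl/2}d\mu=\prod_{i=1}^{kl/2}\frac i{i+\lambda}. \tag{6}
$$

**Lemma 3.** *There is an absolute even $\kappa\ge12$ such that, for all $l\ge3$ and all even $k\ge\kappa$,*
$$
M_l^{1/k}\|P_l\|_k\lesssim\min\{1,k/\omega_l\}^{4/3}.
$$

*Proof.* Let first $l\ge d$. Lemma 2 and Bernoulli's inequality give $|P_l|^k\le(1+kl^2\sin^2\theta/(72d^2))^{-d}$. The law $\mathrm{Beta}(\frac d2,\frac12)$ of $\sin^2\theta$ dominates $\mathrm{Beta}(\frac d2,1)$, so $\mu(\sin\theta\le r)\le r^d$. Since $\int_0^\infty(1+y^2)^{-d}\,d(y^d)\le1$, we get $\|P_l\|_k^k\le(9d/(l\sqrt k))^d$.

Also $M_l\le2(2el/d)^d$. Thus, for large $\kappa$,
$$
M_l\|P_l\|_k^k\le2k^{-d/4}=2e^{-ku/4},\qquad u=\frac{d\log k}k .
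$$
Since $d\le uk$, we have $\omega_l/k\lesssim(d\log d)/k\le u(1+u)$. The claim follows.

Now let $3\le l<d$. The right side of (6) equals $e^{-\Sigma}$, where $\Sigma=\sum_{i\le kl/2}\log(1+\lambda/i)$. Grouping the terms into runs of length $l$ and using concavity,
$$
\Sigma\ge l\sum_{j\le k/2}\log\Big(1+\frac d{4jl}\Big)\ge l\log\Big(1+\frac d{4l}\Big)\log\frac k2\ge10\log M_l
$$
for large $\kappa$, because $M_l\le2(2ed/l)^l$. Grouping them into runs of length $k/2$,
$$
e^{2\Sigma/k}\ge\prod_{j\le l}\Big(1+\frac d{2jk}\Big)\ge1+\Big(\frac d{2k}\Big)^3\sum_{j_1<j_2<j_3\le l}\frac1{j_1j_2j_3}\gtrsim\max\Big\{1,\frac{\omega_l}k\Big\}^3 .
$$
Hence $M_l^{1/k}\|P_l\|_k\le e^{-0.9\Sigma/k}\lesssim\min\{1,k/\omega_l\}^{27/20}$. ∎

On the sphere we use this $\kappa$ from now on. Let $G=\{l\ge3:M_lh_l\ge m\}$.

**Lemma 4.** *There is an absolute $c_0>0$ with the following property. If $Q=\sum_{l\in G}b_lP_l$ is a finite sum with $b_l\ge0$ and $\sum_{l\in I_s}b_l\le c_02^s$ for all $s$, then $\int\Psi(Q)\,d\mu\le1/m$.*

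*Proof.* We claim that $m^{1/k}\|P_l\|_k\lesssim\min\{1,k/h_l\}^{5/4}$ for $l\in G$ and even $k\ge\kappa$. If $u=\log(M_l/m)\ge0$, this follows from Lemma 3, the extra factor $e^{-u/k}$, and the inequality $\max\{1,h_l/k\}\le(1+u/k)\max\{1,\omega_l/k\}$. Otherwise $h_l=\omega_l$, and the extra factor is at most $h_l^{1/k}\le2\max\{1,h_l/k\}^{1/12}$.

By Minkowski's inequality, for small $c_0$,
$$
m^{1/k}\|Q\|_k\le Cc_0\sum_s2^s\min\{1,k2^{-s}\}^{5/4}\le\frac k{2e}.
$$
So $m\|Q\|_k^k/k!\le2^{-k}$, and it remains to sum over $k$. ∎

## 4 Proof of the main upper bound

We prove part 2 of Theorem 1. Fix $\tau\in\mathcal A_m$ and put $w=\sup_l\sqrt{\min\{h_l,m\}}\,T_\tau(l)$. For a set $J$ of degrees, let $K_J$ be the corresponding part of $K$. Call $J$ *good* if $\varepsilon_{K_J}(Cm)\lesssim w/\sqrt m$. Subsets of good sets are good, and so are unions of boundedly many good sets. We must show that the set of all degrees is good.

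We use the following count twice. If a family has at most $me^{a\eta_s}$ elements of weight $\eta_s\ge2^s$ for each $s$, then the number of its subsets of total weight at most $am$ does not exceed
$$
e^{(a+1)am}\prod_s\big(1+e^{-(a+1)\eta_s}\big)^{me^{a\eta_s}}\le e^{(a^2+a+1)m}. \tag{7}
$$

### 4.1 Reduction to two ranges of degrees

By Proposition 1, a set is good if $h_l$ varies on it by a bounded factor, or if $h_l\gtrsim m$ on it. Let $L=\min\{l\ge1:M_l\ge m\}$, so that $h_L\le\omega_L+\log(n+1)$. By (2), the sets $\{0\}$, $[L,8L]$ and $[n^{1/4},Ln^{32}]$ are good.

The set $[1,L)$ is good too. On it, replace $\tau_l$ by $\tau_lM_l/m$. This adds at most
$$
\sum_{l<L}N_l\log(m/M_l)\le\int_0^m\log(m/x)\,dx=m
$$
to the cost. If $l\in I_s$ and $l'\in I_{s'}$ lie in $[1,L)$ and $s'\ge s+2$, then $\omega_{l'}>2\omega_l$. Hence $1+l'>(1+l)^2$, and $M_{l'}\ge2M_l$ by (1). The factors $M_l/m$ therefore make the sum in Proposition 1 geometric, and it is $\lesssim w$.

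For $l\ge L$ we have
$$
T_\sigma(8l)\le e\,T_\tau(l). \tag{8}
$$
Indeed, list the singular values of one parity and of degree at least $l$, with multiplicities. The list is nonincreasing. At least $\binom{6l+d}d-\binom{l+d}d\ge M_l\ge m$ of its entries have degree below $8l$, while at most $m$ entries have $\tau<\sigma/e$. Combining (8) with (2),
$$
\min\{h_l,m\}\,T_\sigma(l)^2\lesssim w^2\qquad(l\ge8L). \tag{9}
$$
It remains to treat the ranges $l\ge Ln^{32}$ and $8L\le l\le n^{1/4}$.

### 4.2 High degrees

Put $\ell_s=Ln^{2^s}$ and $\eta_s=2^sn\log n$. For $s\ge5$, let $K_s$ be the part of $K$ with degrees in $[\ell_s,\ell_{s+1})$. By (1) and (2), $h_l\asymp\eta_s$ on $[\ell_{s-1},\ell_{s+1}]$. So we need only consider the finitely many $s$ with $\eta_s\le m$.

*Localization.* Let $E_l=\sum_{j\le l}N_jP_j$. For $l\in[\ell_s,\ell_{s+1})$ put $a_l=\sigma_l^2-\sigma_{l+2}^2\ge0$, where $\sigma_{l+2}$ is replaced by $0$ if $l+2\ge\ell_{s+1}$. Then $K_s\preceq\sum_la_lE_l$. At least half of the $\binom{l+d}d$ harmonics of degree at most $l$ and of the parity of $l$ have degree at least $\ell_{s-1}$. Monotonicity and (9) therefore give
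$$
\sum_la_lM_l\le4T_\sigma(\ell_{s-1})^2\lesssim w^2/\eta_s .
$$

Let $j=\lceil l/d\rceil$. The zonal kernel $E_{l+16j}P_j^{16}$ is positive semidefinite and reproduces the polynomials of degree at most $l$, so it dominates $E_l$. Moreover $|E_{l+16j}|\le M_{l+16j}\lesssim M_l$ by (1). By Lemma 2, we obtain a kernel $\tilde K_s\succeq K_s$ of degree at most $33\ell_{s+1}$ with
$$
|\tilde K_s(x,y)|\lesssim\frac{w^2}{\eta_s}\chi_s(x,y),\qquad\chi_s(x,y)=\Big(1+\frac{\ell_s^2(1-(x\cdot y)^2)}{9d^4}\Big)^{-2d}.
$$
The same bound holds for $\tilde K_{\ge s}=\sum_{s'\ge s}\tilde K_{s'}$.

Put $\rho_s=1/\ell_{s-1}$, so that $\ell_s\rho_s\ge n^{16}$. A $\rho_s$-separated set $\Xi$ has at most two points at distance less than $\rho_s/2$ from $\pm y$. It has at most $2\cdot2^{(k+2)d}$ points within $2^k\rho_s$ of $\pm y$. Summing over $k\ge0$ gives
$$
\sum_{x\in\Xi}\chi_s(x,y)\lesssim1. \tag{10}
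$$

*Selecting peaks.* It suffices to cover the functions $f=\sum_sf_s$ with $\sum_s\|f_s\|^2_{\tilde K_s}\le1$. Put $\varepsilon=w/\sqrt m$. Going from the largest $s$ down, select a maximal set of points with $|f_{\ge s}(x)|>\varepsilon$ that are $\rho_s$-separated from each other and from all points selected before.

Let $x_i$ be the selected points, $s_i$ their levels, and $\Sigma=\sum_i\eta_{s_i}$. The points of level at most $s$ are $\rho_s$-separated. So Cauchy–Schwarz and (10) give
$$
(\varepsilon\Sigma)^2\le\Big(\sum_i\eta_{s_i}|f_{\ge s_i}(x_i)|\Big)^2\le2\sum_j\sum_{i:\,s_i\le s_j}\eta_{s_i}\eta_{s_j}|\tilde K_{\ge s_j}(x_i,x_j)|\lesssim w^2\Sigma .
$$
Thus $\Sigma\lesssim m$. Round $x_i$ to a nearest point $y_i$ of $\mathcal N_{\ell_{s_i-1}}$. By (3) and (7), there are at most $e^{Cm}$ possible configurations $\{(y_i,s_i)\}$.

*Covering.* Fix a configuration. Let $s(x)$ be the largest $s\ge5$ such that $x$ is within $2\rho_s$ of some $y_i$ with $s_i\ge s$, and put $s(x)=4$ if there is none. By maximality, $|f_{>s(x)}(x)|\le\varepsilon$ for every $f$ with this configuration.

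For $u=(u_s)$ with $u_s\in\mathcal H_{\tilde K_s}$, put
$$
\|u\|_*=\max_{i,\ s\le s_i}|u_{\le s}(y_i)|+\max_s\|u_s\|_\infty .
$$
For the point $y_i$ in the definition of $s(x)$, Bernstein's inequality gives
$$
|u_{\le s(x)}(x)|\le|u_{\le s(x)}(y_i)|+\sum_{s\le s(x)}\min\{2,\,66\,\ell_{s+1}\rho_{s(x)}\}\,\|u_s\|_\infty\lesssim\|u\|_* .
$$
So two functions with the same configuration satisfy $\|f-f'\|_\infty\le2\varepsilon+C\|f-f'\|_*$.

The first maximum in $\|\cdot\|_*$ involves at most $\Sigma\lesssim m$ functionals, each of norm $\lesssim w$. By Lemma 1 and Šidák's inequality, $\mathbb P(\|g\|_*\le Cw)\ge e^{-Cm}$. The Kuelbs–Li inequality now covers the unit ball by $e^{Cm}$ sets of $\|\cdot\|_*$-diameter $\lesssim\varepsilon$. Hence the high degrees are good.

### 4.3 Low degrees

Let $J$ be the set of degrees $8L\le p\le n^{1/4}$ with $h_p\le m$, and assume that it is nonempty. Then $\log m\le\log M_L\le n^{1/4}\log(n+1)$. The coefficient of $P_p$ in the Gegenbauer expansion of $t^p$ is $\prod_{j<p}\frac{j+n-2}{2j+n-2}\ge\frac12$. Hence $K_J(x,y)\preceq2\langle Z(x),Z(y)\rangle$, where
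$$
Z(x)=\bigoplus_{p\in J}\sqrt{N_p}\,\sigma_p\,x^{\otimes p}.
$$
In this subsection put $\ell_s=2^{2^s}$ and $\eta_s=2^sn$. Let $Z^s$ be the block of $Z$ with $\ell_s\le p<\ell_{s+1}$. By (9), $|Z^s(x)|^2\lesssim w^2/\eta_s$. By duality, it suffices to cover the vectors $\int Z\,d\pi$, where $\pi$ is a signed measure of total variation at most one, by $e^{Cm}$ Euclidean balls of radius $Cw/\sqrt m$.

For a finite set $\Xi$ of points, let $\Pi_{\Xi,p}$ be the orthogonal projection onto $E=\operatorname{span}\{y^{\otimes p}:y\in\Xi\}$. If $p'\ge jp$ and $y\in\Xi$, then $y^{\otimes p'}$ lies in $E^{\otimes j}\otimes(\mathbb R^n)^{\otimes(p'-jp)}$. Therefore
$$
|\Pi_{\Xi,p'}x^{\otimes p'}|\le|\Pi_{\Xi,p}x^{\otimes p}|^j\qquad(p'\ge jp). \tag{11}
$$

*Selecting pivots.* Given $\pi$, we construct sets $\Xi_s\supseteq\Xi_{s+1}$ from the top block down to $s=0$, taking $\Xi_s=\emptyset$ above the top block. Write
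$$
u_s(x)=\Pi_{\Xi_s,\ell_s}x^{\otimes\ell_s},\qquad a_s(x)=x^{\otimes\ell_s}-u_s(x),\qquad U_s=|u_s|^2,\qquad A_s=\{U_{s+1}\le\tfrac12\}.
$$
Start from $\Xi_s=\Xi_{s+1}$. As long as some $y\in\mathcal N_{2\ell_s}$ satisfies
$$
\int_{A_s}\langle a_s(y),a_s(x)\rangle^2\,d|\pi|(x)>\eta_s/m, \tag{12}
$$
add it to $\Xi_s$. Each addition increases $\int_{A_s}U_s\,d|\pi|$ by at least $\eta_s/m$. The left side of (12) is a polynomial of degree $2\ell_s$ in $y$. So at termination it is at most $2\eta_s/m$ on the whole sphere.

By (11), $U_{s+1}\le U_s^2$, and hence $\sum_s\mathbf 1_{A_s}U_s\le2$. If a point added at level $s$ is given weight $\eta_s$, the total weight is therefore at most $2m$. Thus $|\Xi_0|\le2m/n$. By (3) and (7), there are at most $e^{Cm}$ possible configurations $(\Xi_s)$. Fix one of them.

*Splitting $Z$.* Let $s=s(x)$ be the least $s\ge0$ with $U_s(x)\le\frac12$. We treat $x^{\otimes p}$ according to the size of $p$.

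* If $s\ge2$ and $p<\ell_{s-2}$, then $p^2<\ell_{s-1}$, and (11) gives $|\Pi_{\Xi_0,p}x^{\otimes p}|^{2p}>\frac12$. So $x^{\otimes p}$ equals $\Pi_{\Xi_0,p}x^{\otimes p}$ plus a *small part* of squared norm at most $1/p$.
* The blocks $s-2$, $s-1$ and $s$ are kept whole.
* If $p\ge\ell_{s+1}$, let $j=\lfloor p/\ell_s\rfloor\ge\lfloor\sqrt p\rfloor$ and expand $x^{\otimes p}=(u_s+a_s)^{\otimes j}\otimes x^{\otimes(p-j\ell_s)}$. The terms with at most one factor $a_s$ form a *small part* of squared norm at most $(j+1)2^{1-j}\lesssim1/p$. Call the rest $b_p(x)$.

This gives $Z=Z_1+Z_2+Z_3$. Here $Z_1$ collects the projections from the first case, $Z_2$ collects the whole blocks and the small parts, and $Z_3$ collects the terms $b_p$. These maps depend only on the configuration.

The vector $\int Z_1d\pi$ has norm $\lesssim w$ and lies in a fixed subspace of dimension at most $|\Xi_0|\,n^{1/4}\le2mn^{-3/4}$. Such vectors have a $w/\sqrt m$-net of size at most $\exp(Cmn^{-3/4}\log(em))\le e^{Cm}$.

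The map $Z^s$ has Lipschitz constant $\lesssim\ell_{s+1}w/\sqrt{\eta_s}$. By Dudley's bound its image has Gaussian width $\lesssim w$. The same holds for the union of these images over $s$, because the standard deviations of the corresponding suprema sum to $O(w)$. The small parts in block $s$ are images of $Z^s(x)$ under one of at most $s+1$ orthogonal projections, and they have norm $\lesssim\ell_s^{-1/2}w/\sqrt{\eta_s}$. By Dudley's bound their width is $\lesssim(s+1)\ell_s^{-1/2}w$, which is summable. So the absolutely convex hull of the image of $Z_2$ has width $\lesssim w$. Sudakov's inequality covers it by $e^m$ balls of radius $Cw/\sqrt m$.

Finally, let $s(x)=s(y)=s$, and put $\alpha=|\langle a_s(x),a_s(y)\rangle|$ and $\gamma=|\langle u_s(x),u_s(y)\rangle|$. Then $\alpha+\gamma\le1$ and $\gamma\le\frac12$. Distinguishing $\alpha\ge\frac14$ from $\alpha<\frac14$, we get
$$
|\langle b_p(x),b_p(y)\rangle|\le\sum_{i\ge2}\binom ji\alpha^i\gamma^{j-i}\le\min\{1,\ j^2\alpha^2(\alpha+\gamma)^{j-2}\}\lesssim\alpha^2 .
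$$
The set $\{s(x)=s\}$ lies in $A_s$. Let $\pi_s$ be its $|\pi|$-measure. By the termination of (12), the integral of $b_p$ over this set has squared norm $\lesssim\pi_s\eta_s/m$. By Young's convolution inequality,
$$
\Big|\int Z_3\,d\pi\Big|^2\lesssim\sum_{s'}\frac{w^2}{\eta_{s'}}\Big(\sum_{s<s'}\sqrt{\frac{\pi_s\eta_s}m}\Big)^2\lesssim\frac{w^2}m .
$$
So $J$ is good, and part 2 of Theorem 1 is proved. ∎

## 5 Lower bounds based on exponential test functions

We need two facts about the Brenier map $z=z(g)$, the gradient of a convex function, that transports the standard Gaussian measure to its normalized restriction to a convex set of measure $e^{-a}$. The map is $1$-Lipschitz (Caffarelli [5]), and $\mathbb E|z-g|^2\le2a$ (Talagrand [19]).

*Proof of Theorem 3.* It is enough to treat kernels of finite rank. The general case follows by truncating, passing to a coordinatewise convergent subsequence of the sequences $\tau$, and applying Fatou's lemma. Let $\Phi(x)=(\sigma_i\phi_i(x))_i$ and $\mathcal C=\{v:\sup_x|\langle\Phi(x),v\rangle|\le\varepsilon\}$.

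*Shrinking the field.* Among invertible matrices of operator norm at most one, choose $A$ that minimizes
$$
-\log\mathbb P(Ag\in\mathcal C)-\tfrac12\log|\det A| .
$$
Both terms are nonnegative and the second blows up at singular matrices, so the minimum is attained. Comparison with the identity shows that it is at most $m$.

Let $z=z(g)$ be the Brenier map for the symmetric convex set $A^{-1}\mathcal C$. For a unit vector $u$, replace $A$ by $A(I-tuu^\top)$ and differentiate at $t=0+$. This gives $\mathbb E\langle z,u\rangle^2-1+\frac12\ge0$. The Jacobian $z'$ is symmetric with $0\preceq z'\preceq I$. Gaussian integration by parts and the Poincaré inequality then yield
$$
W:=\mathbb E\,zg^\top=\mathbb Ez'\succeq\mathbb E(z')^2\succeq\mathbb E\,zz^\top\succeq\tfrac12I .
$$
Put $a(x)=A^\top\Phi(x)$ and $f(x)=\langle a(x),z\rangle$. Then $\|f\|_\infty\le\varepsilon$, and hence $|a(x)|^2\le2\,\mathbb Ef(x)^2\le2\varepsilon^2$.

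Let $R=(AA^\top)^{1/2}$ and $\tau_i=\sigma_iR_{ii}$. Hadamard's inequality gives $\sum_i\log(\sigma_i/\tau_i)\le-\log|\det A|\le2m$. Also
$$
\sum_i\tau_i^2\le\sum_i\sigma_i^2(R^2)_{ii}=\int|a|^2d\nu\le2\varepsilon^2 .
$$

*The test function.* Write $AW=R'U$, with $U$ orthogonal and $R'=(AW^2A^\top)^{1/2}$. The square root is operator monotone, so $R'\succeq R/2$. The field $Y=\sum_i\sqrt{q_i}\,(Ug)_i\phi_i$ has covariance $Q$, and
$$
\mathbb E\int fY\,d\nu=\sum_i\sigma_i\sqrt{q_i}\,R'_{ii}\ge\frac12\sum_i\tau_i\sqrt{q_i}. \tag{13}
$$
Let $t_j=j/\kappa$ for $1\le j\le\kappa$. Solve the Vandermonde system $\sum_j\alpha_jt_j^k=\mathbf 1_{k=1}$, $0\le k<\kappa$, and put $\alpha=\sum_j|\alpha_j|$. Define
$$
\Theta(x)=\sum_j\alpha_j\exp\big(t_jY(x)-\tfrac12t_j^2Q(x,x)\big),\qquad\Delta=\Theta-Y .
$$
Then $\mathbb E|\Theta(x)|\le\alpha$ and $\mathbb E[\Delta(x)g]=0$. Each odd term of the exponential series is at most the sum of its two neighbours, so
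$$
|\mathbb E\,\Delta(x)\Delta(y)|=\Big|\sum_{k\ge\kappa}\Big(\sum_j\alpha_jt_j^k\Big)^2\frac{Q(x,y)^k}{k!}\Big|\le3\alpha^2\Psi(Q(x,y)).
$$
It follows that $|\mathbb E\int f\Theta\,d\nu|\le\alpha\varepsilon$ and
$$
\Big|\mathbb E\int f\Delta\,d\nu\Big|=\Big|\mathbb E\Big\langle z-g,\int\Delta\,a\,d\nu\Big\rangle\Big|\le\Big(2m\cdot6\alpha^2\varepsilon^2\iint\Psi(Q)\Big)^{1/2}.
$$
Since $Y=\Theta-\Delta$, the theorem follows from (13). ∎

If $K$ has rank $N$, then $X\in\sqrt{2N}B_K$ with probability at least $\frac12$. By Anderson's inequality,
$$
\varphi_K(\sqrt{2N}\,\varepsilon)\le\mathcal H(\varepsilon)+\log2. \tag{14}
$$

*Proof of Corollary 3.* Let $\mathcal B$ be the unit ball of the supremum norm in $\operatorname{span}\{\phi_i:i\in I\}$. By Milman's theorem [14], some centered ellipsoid of the same volume is covered by $e^{CN}$ translates of $\mathcal B$. This ellipsoid is the unit ball of a kernel whose singular values $s_i$ are its semi-axes. Apply (14) and Theorem 3 to that kernel with $q_i=b/N$, which gives the same $Q$. The AM–GM inequality then gives $(\prod_is_i)^{1/N}\lesssim_\kappa b^{-1/2}$. Comparing volumes, $e^{\mathcal H(\varepsilon)}\ge\prod_{i\in I}\sigma_i/(2\varepsilon s_i)$. ∎

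We return to the sphere. By (4), the next statement completes the proof of Theorem 2.

**Proposition 2.** *If $K$ is zonal and $\varphi_K(\varepsilon)\le m$, then some $\tau\in\mathcal A_{5m}$ satisfies $\sum_s2^{s/2}V_s(\tau)\lesssim\varepsilon$.*

*Proof.* Average the numbers $\tau_i$ of Theorem 3 within each degree. By convexity, the result lies in $\mathcal A_{2m}$ and has $T_\tau(0)^2\le2\varepsilon^2$. This already bounds the contribution of degree $0$.

Let $v_s^2=\sum_{l\in I_s\cap G}N_l\tau_l^2$. For finitely many $s$ with $v_s>0$, put $b_l=c_02^sN_l\tau_l^2/v_s^2$ on $I_s\cap G$. Lemma 4 and Theorem 3, with $q_i=b_l/N_l$ in degree $l$, give $\sum_s2^{s/2}v_s\lesssim\varepsilon$.

If some degrees $l\ge3$ lie outside $G$, let $l_*$ be the largest of them, and divide $\tau_l$ by $\sqrt{h_{l_*}}$ for all of them. The added cost is at most $M_{l_*}\log h_{l_*}\le m$. Their contribution becomes $\lesssim\sum_{2^s\le h_{l_*}}2^{s/2}\varepsilon/\sqrt{h_{l_*}}\lesssim\varepsilon$.

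For $l=1,2$ we have $h_l\le2n$, and every harmonic $f$ of degree $l$ satisfies $\|f\|_\infty^2\ge\frac n2\|f\|_2^2$. For $l=1$ this is clear. For $f(x)=x^\top Hx$ with $H$ symmetric and traceless, it follows from $\|f\|_2^2=2\operatorname{tr}H^2/(n(n+2))$. By Anderson's inequality, $\mathbb P(\sigma_l|g|\le\varepsilon\sqrt{2/n})\ge e^{-m}$ for $g\in\mathbb R^{N_l}$. Since $\mathbb P(|g|\le t\sqrt{N_l})\le(\sqrt e\,t)^{N_l}$, the choice $\tau_l=\sigma_le^{-m/N_l}$ gives $nN_l\tau_l^2\le2e\varepsilon^2$. These two degrees cost at most $2m$ together. ∎

## 6 Lower bounds on the ε-entropy

**Lemma 5.** *Let $\rho$ be a zonal kernel with $\rho(x,x)=1$. Let $\beta\ge100$, and let $k\ge1$ be an integer with $k\int(\cosh\beta\rho-1)\,d\mu\le\beta/16$. Then at least $e^{k\beta/20}$ balls of radius $1/(10\sqrt k)$ in the supremum norm are needed to cover $B_\rho$.*

*Proof.* Let $f=\sum_{j\le k}\pm\rho(x_j,\cdot)$, with independent uniform points and signs. Then $\mathbb E\|f\|_\rho^2=k$. For fixed $x$, Chernoff's bound gives $\mathbb P(|f(x)|>\frac14)\le p:=2e^{-3\beta/16}$. The same bound holds at $x_j$ for the sum without its $j$-th term. By Markov's inequality, with probability at least $\frac12$ the sample is *typical*, meaning that
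$$
\|f\|_\rho\le2\sqrt k,\qquad\mu(|f|>\tfrac14)\le8p,\qquad|f(x_j)|\ge\tfrac34\ \text{ for at least }k/2\text{ indices}.
$$
Suppose that a ball of radius $\frac15$ contains a typical $f_0$. Any typical $f$ in this ball has at least $k/2$ of its points in $\{|f_0|>\frac14\}$. That event has probability at most $2^k(8p)^{k/2}$. So covering $2\sqrt kB_\rho$ takes at least $\frac12(32p)^{-k/2}\ge e^{k\beta/20}$ such balls. ∎

*Proof of part 1 of Theorem 1.* Suppose that $\mathcal H(\varepsilon)\le m_0$, where $m_0\ge1$, and put $m=C_0m_0$ with a large absolute $C_0$. It suffices to find $\tau\in\mathcal A_{5m}$ with $\min\{h_l,m\}\,T_\tau(l)^2\lesssim m\varepsilon^2$ for all $l$.

Call $l$ *heavy* if $h_l\sigma_l^2>A\varepsilon^2$, where $A$ is chosen below. Let $J$ be a finite set of heavy degrees, of total dimension $N$. By (14) and Proposition 2 applied to $K_J$, there is a sequence $\tau$ on $J$ of cost at most $5m$ with
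$$
\sum_{l\in J}h_lN_l\tau_l^2\le C_1N\varepsilon^2 .
$$
By Jensen's inequality, the left side is at least $A\varepsilon^2Ne^{-10m/N}$. With $A=C_1e^{10}$, this forces $N\le m$. So we may take $J$ to be the set of all heavy degrees, and its contribution is $\lesssim m\varepsilon^2$. For all other degrees put $\tau_l=\sigma_l$.

Let $A'$ be a large constant. The non-heavy degrees with $M_l\le A'm$ satisfy $\sum h_lN_l\sigma_l^2\le AA'm\varepsilon^2$. If degree $1$ is not heavy, then $N_1\sigma_1^2\lesssim\varepsilon^2$ by (2).

The remaining degrees are non-heavy and have $l\ge2$ and $M_l>A'm$, so $h_l\ge\log A'$. Fix $u\in[\log A',m]$. Let $J$ be a finite set of remaining degrees with $h_l\ge u$, which either equals $\{2\}$ or does not contain $2$. It is enough to show that $V^2=\sum_{l\in J}N_l\sigma_l^2$ satisfies $uV^2\lesssim m\varepsilon^2$.

We may assume that $uV^2\ge Am\varepsilon^2$. Then $\rho=K_J/V^2$ satisfies $\int\rho^2d\mu\le\max_J\sigma_l^2/V^2\le1/m$. Let $\beta=c_1u$, with $c_1\le\min\{c_0/2,1/8\}$, and take $A'$ so large that $\beta\ge100$. We claim that
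$$
\int(\cosh\beta\rho-1)\,d\mu\le C_2\beta^2/m,
$$
with $C_2$ independent of $c_1$. If $2\notin J$, this follows from Lemma 4 and the inequality $\cosh y-1\lesssim y^2+\Psi(y)$. If $J=\{2\}$, then (6) gives $\|P_2\|_j^j\le j!\,(2/n)^j$ for even $j$, and we use $\beta\le n/4$ and $m\le M_2\le n^2$.

Require also $c_1\le1/(16C_2)$. Then $k=\lfloor m/(16C_2\beta)\rfloor\ge1$, and Lemma 5 gives
$$
\mathcal H\big(V/(10\sqrt k)\big)\ge k\beta/20\ge m/(640C_2)>m_0
$$
for large $C_0$. Hence $V^2\le100k\varepsilon^2\lesssim m\varepsilon^2/u$. ∎

*Proof of Corollary 1.* The upper bound follows from part 3 of Theorem 1. For the lower bound we use the following general inequality (compare [13]):
$$
r_K(2m)\lesssim\Sigma:=\sum_{j\ge0}\sqrt{2^jm}\;\varepsilon_K(2^jm).
$$
To prove it, assume that $K$ has finite rank, and let $\mathcal C$ be the absolutely convex hull of the functions $K(x,\cdot)$. By duality and Dudley's bound, $\mathcal C\cap(\Sigma/\sqrt m)B_K$ has Gaussian width $\lesssim\Sigma$. The support function of an intersection is the infimal convolution of the support functions. So with probability at least $\frac12$, the field $X$ is within $C\Sigma$ of $C\sqrt mB_K$ in the supremum norm. Now cover the latter set by $e^m$ balls of radius $C\Sigma$ and apply Anderson's inequality.

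By Theorem 2, $\Sigma\gtrsim_AD(m)$. The terms of $\Sigma$ with $j\ge j_0$ sum to at most $C\sum_{j\ge j_0}D(2^{j-2}m)$. This is at most $\Sigma/2$ for some $j_0=j_0(A)$. The other terms sum to at most $C2^{j_0/2}\sqrt m\,\varepsilon_K(m)$. ∎

## Appendix A. Application I: Laplace and neural tangent kernels

We prove Corollary 2. Constants here may depend on $A$ and $\alpha$. Let $v_l=N_l\sigma_l^2$ and $\Lambda_l=l(l+d-1)/d=\max_{[-1,1]}|P_l'|$. We first show that
$$
T_\sigma(l)^2\asymp\Lambda_l^{-\alpha}\qquad(l\ge1). \tag{15}
$$
We have $1-F(\cos\theta)=\sum_jv_j(1-P_j(\cos\theta))$. For $\theta=\Lambda_l^{-1/2}$ and $j\ge l$, Lemma 2 gives $|P_j(\cos\theta)|\le1-c$. This proves the upper bound in (15).

Summing that bound over dyadic ranges of $\Lambda_j$ gives $\sum_{j<l}v_j(1+\Lambda_j)\lesssim\Lambda_l^{1-\alpha}$. Now take $\theta=\delta\Lambda_l^{-1/2}$. Since $1-P_j(\cos\theta)\le\Lambda_j\theta^2/2$,
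$$
A^{-1}\delta^{2\alpha}\Lambda_l^{-\alpha}\le C\delta^2\Lambda_l^{-\alpha}+2T_\sigma(l)^2 .
$$
A small $\delta$ gives the lower bound in (15).

By (8) and (15), $S(m)^2\gtrsim\min\{\omega_L,m\}\Lambda_L^{-\alpha}$. For the converse take $\tau_l^2=\sigma_l^2\min\{1,M_l/m\}$, which has cost at most $m/2$. For $l<L$, (1) gives
$$
M_l/m\lesssim((l+1)/L)^2\lesssim(1+\Lambda_l)/\Lambda_L .
$$
Hence $T_\tau(0)^2\lesssim\Lambda_L^{-\alpha}$. For $l\ge L$ we have $h_l\lesssim\omega_L\log(el/L)$ and $T_\tau(l)^2\lesssim(L/l)^\alpha\Lambda_L^{-\alpha}$. Thus $S(m)^2\asymp\min\{\omega_L,m\}\Lambda_L^{-\alpha}$.

By (1), a constant factor in $m$ changes $L$ by at most a constant factor. So Theorem 1 gives the corollary. For bounded $m$, the upper bound is the trivial $\varepsilon_K(m)\le1$. ∎

## Appendix B. Application II: lacunary and critical kernels

We verify the table in Section 1.2. Constants here may depend on $n$ and $\alpha$, so $h_l\asymp1+\log_+(l^{n-1}/m)$.

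Put $\ell=m^{1/(n-1)}$ for the first row and $\ell=m^{1/(n-2)}$ for the second. The degrees in $[\ell,C\ell]$ carry at least $2m$ singular values of order $\ell^{-\alpha}m^{-1/2}$. Any $\tau\in\mathcal A_m$ reduces at most $m$ of them by more than a factor $e$. Hence $D(m)\ge S(m)\gtrsim\ell^{-\alpha}\sqrt{h_{\lceil\ell\rceil}}$. Conversely, $\tau_l=\sigma_l\min\{1,(l+1)/\ell\}^{2\alpha}$ has cost $O(m)$, and summing over dyadic ranges of $l$ gives the same order for $D(Cm)$.

In the second row, the ordered singular values are of order $i^{-\gamma}$ with $\gamma=\frac12+\frac\alpha{n-2}$. The eigenfunctions satisfy the condition $\sum_{j\le i}\phi_j^2\lesssim i$ of [17]. Nevertheless $\varepsilon_K(m)\asymp m^{-\gamma}\sqrt{\log(em)}$. So the spectral lower bound need not be sharp under that condition.

In the third row, $T_\sigma(l)^2\asymp1/\log l$. The choice $\tau=\sigma$ gives $S(m)\lesssim1$. Every $\tau\in\mathcal A_m$ has $\tau_l\ge\sigma_l/e$ for $l\ge m$. This gives $S(m)\gtrsim1$, by taking $l\asymp m^2$, and it gives $D(m)=\infty$. For a monotone kernel of this type, $\mathcal H(\varepsilon)\asymp\varepsilon^{-2}$, although the Gaussian field is unbounded. This is the spherical counterpart of the critical case in [12].

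## References

1. T. W. Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, *Proc. Amer. Math. Soc.* 6 (1955).
2. S. Artstein, V. Milman, S. J. Szarek, Duality of metric entropy, *Ann. of Math.* 159 (2004).
3. D. Bilyk, S. Neumayer, T. Ullrich, The small ball problem for the Brownian sheet: sharp bounds via entropy numbers in $L_\infty$, arXiv:2611.09495.
4. S. G. Bobkov, On Milman's ellipsoids and $M$-position of convex bodies, *Contemp. Math.* 545 (2011).
5. L. A. Caffarelli, Monotonicity properties of optimal transportation and the FKG and related inequalities, *Comm. Math. Phys.* 214 (2000).
6. X. Fernique, Régularité des trajectoires des fonctions aléatoires gaussiennes, *Lecture Notes in Math.* 480 (1975).
7. K. Gonzalez, T. Jordão, Entropy numbers of reproducing Hilbert space of zonal positive definite kernels on compact two-point homogeneous spaces, arXiv:2405.08140.
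8. A. Joseph, A. R. Barron, Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity, *IEEE Trans. Inform. Theory* 58 (2012).
9. J. Kuelbs, W. V. Li, Metric entropy and the small ball problem for Gaussian measures, *J. Funct. Anal.* 116 (1993).
10. A. Kushpel, S. A. Tozoni, Entropy and widths of multiplier operators on two-point homogeneous spaces, *Constr. Approx.* 35 (2012).
11. W. V. Li, W. Linde, Approximation, metric entropy and small ball estimates for Gaussian measures, *Ann. Probab.* 27 (1999).
12. M. A. Lifshits, Bounds for entropy numbers for some critical operators, *Trans. Amer. Math. Soc.* 364 (2012).
13. J. Mourtada, Quantitative characterization of Gaussian small ball probabilities, arXiv:2611.17071.
14. G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press, 1989.
15. Z. Šidák, Rectangular confidence regions for the means of multivariate normal distributions, *J. Amer. Statist. Assoc.* 62 (1967).
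16. I. Steinwart, S. Fischer, A closer look at covering number bounds for Gaussian kernels, *J. Complexity* 62 (2021).
17. R. Takhanov, Non-asymptotic spectral bounds on the $\varepsilon$-entropy of kernel classes, arXiv preprint (2022).
18. M. Talagrand, New Gaussian estimates for enlarged balls, *Geom. Funct. Anal.* 3 (1993).
19. M. Talagrand, Transportation cost for Gaussian and other product measures, *Geom. Funct. Anal.* 6 (1996).
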